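# What Experiments Reveal about a Causal Graph with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select experiments for identifying a causal effect take the causal graph as an input. We determine how much of that graph the experiments themselves can supply. For an arbitrary collection of perfect and imperfect interventions on discrete variables with hidden confounders, we first describe all polynomial equations that hold among the resulting distributions. We then give a graphical criterion, checkable in polynomial time, for two graphs to impose the same equations. Graphs that meet the criterion generate exactly the same data near a point of independence. If two graphs fail it, almost all data generated by one of them are impossible under the other. Finally, we reduce minimum-cost intervention design for a graph known only up to observational equivalence to the problem with a known graph. For a single outcome, where the latter is NP-hard, the former turns out to be solvable in polynomial time.

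## 1 Introduction

Many empirical questions ask how a system would respond to an action. When some common causes are unobserved, observational data may not determine the answer, and experiments become necessary. Given the causal graph, it is well understood which experiments suffice. Tian and Pearl (2002) and Shpitser and Pearl (2006) developed the theory for observational data, and Lee et al. (2019) and Kivva et al. (2022) extended it to arbitrary collections of experiments. Akbari et al. (2022) asked for the cheapest sufficient collection. They proved this problem NP-hard and solved it by hitting graphical obstructions called hedges. Elahi et al. (2024) gave faster exact algorithms.

All of these works assume that the graph is known. In practice it must be learned, at least in part, from the same observations and experiments. This raises a prior question: *which causal graphs can a given collection of experiments tell apart?*

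Without hidden variables, the answer is due to Verma and Pearl (1990) for observations, and to Hauser and Bühlmann (2012) and Yang et al. (2018) for interventions. With hidden variables, Ali et al. (2009), Kocaoglu et al. (2019) and Zhou et al. (2025) characterized equivalence relative to conditional independences and equalities between conditional distributions. These are only some of the constraints. Others appear after reweighting the data (Robins, 1986; Verma and Pearl, 1990), both within an experiment and between experiments.

For one observational distribution, the equality constraints define the nested Markov model (Richardson et al., 2023; Evans, 2018). Regarding its equivalence classes, Shpitser et al. (2012) conjectured a list for four variables, and van Ommen (2024) obtained a partial result through linear models. Several perfect interventions bring a further difficulty. Each one deletes different edges, and two of them may break the same hedge in different places. They must then agree on a quantity that observations do not determine.

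In this work we answer the question for every collection of experiments with known targets. Our contributions are as follows.

- We describe all equality constraints among the distributions of a collection of experiments (Theorem 4). This extends the theorem of Evans (2018) to experiments.
- We characterize when two graphs impose the same constraints, and decide this in time polynomial in the numbers of variables and experiments (Theorem 6). This is our main result. Nested Markov equivalence is the case of a single experiment with no targets.
- We characterize the interventions that identify $P(S\mid do(V\setminus S))$ throughout an observational equivalence class (Theorem 8). For a single outcome, the cheapest one does not depend on the costs and can be found in polynomial time.

## 2 Terminology & Problem Description

Let $V$ be a finite set of observed variables, each with a finite state space of size at least two. A *causal graph* $G$ on $V$ has directed edges, which form no cycle, and bidirected edges. A pair may carry one edge of each kind, which is called a *bow*.

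In a structural causal model (SCM) compatible with $G$, each variable is a function of its parents and of independent exogenous variables. Two variables read a common exogenous variable only if a bidirected edge joins them. We write $Q[S]=P(S\mid do(V\setminus S))$.

The parents of $v$ are $\mathrm{pa}(v)$. Its *siblings* $\mathrm{sib}(v)$ are its bidirected neighbours. For a set $S$, both are defined by union, so $\mathrm{pa}(S)$ may meet $S$. The *roots* of $S$ are $\mathrm{root}(S)=S\setminus\mathrm{pa}(S)$. The *edges of $S$* are the edges with all their arrowheads in $S$. A nonempty set is *connected* if its bidirected edges connect it. The maximal connected subsets of a set are its *c-components*.

A *hedge* for a connected set $D$ is a connected set $F\supsetneq D$ with $\mathrm{root}(F)\subseteq D$. For $A\cap S=\emptyset$, the effect $Q[S]$ is identifiable from $Q[V\setminus A]$ in positive models if and only if no c-component of $S$ has a hedge disjoint from $A$ (Shpitser and Pearl, 2006; Kivva et al., 2022).

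**Definition (Support).** A connected set $S$ *supports* $A$ if
$$\mathrm{root}(S)\subseteq A\subseteq S\cup\mathrm{pa}(S).$$
The family of supported sets is $\mathcal A(G)$. The *hull* $H(A)$ of $A\in\mathcal A(G)$ is the union of its supports. A set $T$ is *reachable* if it contains every connected set whose roots lie in $T$.

For connected $A$, the hull is $A$ together with the hedge hull of Akbari et al. (2022). Supported sets play the role of the parametrizing sets of Hu and Evans (2020). All proofs are in Appendix A.

**Lemma 1.**

(a) Every support of $A$ contains the last vertex of $A$ in any topological order.

(b) $H(A)$ is the unique reachable set that supports $A$.

(c) Let $T$ be reachable. Then so are $T\setminus\{r\}$ for $r\in\mathrm{root}(T)$, and all unions of c-components of $T$. The edges of $T$ determine its reachable subsets and the sets they support.

(d) If $H(A)\subseteq T$ and $r\in\mathrm{root}(T)$, then $r\in H(A)$ if and only if $r\in A$.

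(e) Whether $A\in\mathcal A(G)$, and if so $H(A)$, can be computed in polynomial time, by starting from $V$ and repeatedly deleting roots and passing to c-components.

### 2.1 Problem Description

An *experiment* $j$ is a pair of disjoint sets $(A_j,B_j)$, whose members are its *targets*.

- The variables in $A_j$ undergo a perfect intervention. They are assigned independently at random, with arbitrary positive probabilities.
- Each variable in $B_j$ undergoes an imperfect intervention. Its function is replaced by an unknown function of the same arguments.

Passive observation is the experiment $(\emptyset,\emptyset)$. Fix experiments $1,\dots,m$. Let $\mathcal P(G)$ be the set of tuples $(p_1,\dots,p_m)$ of strictly positive distributions on $V$ that they can produce from one SCM compatible with $G$.

**Definition (Equivalence).** $G$ and $G'$ are *equivalent* under the experiments if $\mathcal P(G)$ and $\mathcal P(G')$ satisfy the same polynomial equations.

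Section 3 finds these equations, Section 4 decides equivalence, and Section 5 returns to the design problem.

## 3 Constraints on Experimental Data

### 3.1 A Single Experiment

Consider functions $q_T$, called *kernels*, indexed by the reachable sets of $G$, with $q_\emptyset=1$ and the following properties.

- **(N1)** $q_T$ depends only on the variables in $T\cup\mathrm{pa}(T)$.
- **(N2)** $q_T$ is the product of $q_D$ over the c-components $D$ of $T$.
- **(N3)** $\sum_{x_r}q_T=q_{T\setminus\{r\}}$ for every $r\in\mathrm{root}(T)$.

The effects $Q[T]$ of a compatible SCM have these properties (Tian and Pearl, 2002). The positive functions $q_V$ that arise from kernels form the nested Markov model $N(G)$.

Fix a positive product distribution $\pi$ under which one state of each variable has probability $1/3$. Let $\chi_v$ be the indicator of that state minus $1/3$, and let $\chi_A=\prod_{v\in A}\chi_v$. Let $L_A$ be the span of the products $\prod_{v\in A}g_v(x_v)$ of mean-zero functions. Every function $f$ has a unique decomposition $\sum_A[f]_A$ with $[f]_A\in L_A$. Put
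$$f_T=q_T/\pi_T,\qquad \theta_A=[f_{H(A)}]_A\quad(A\in\mathcal A(G)).$$
The next lemma is a version of the parametrization of Evans and Richardson (2019).

**Lemma 2.** Every choice of $\theta_A\in L_A$ belongs to exactly one family of real kernels. The function $f_T$ is a polynomial, determined by the edges of $T$, in those $\theta_A$ with $H(A)\subseteq T$, and
$$f_T=1+\sum_{H(A)\subseteq T}\theta_A+O(\|\theta\|^2).\tag{1}$$
If $p=q_V$ is positive, then $\theta$ is a fixed rational function of $p$ whose denominators vanish at no positive distribution.

### 3.2 Several Experiments

We keep one graph per experiment, together with a record of what the experiments have in common. Subscripts indicate the graph in use.

**Definition (System).** A *system* $\mathbb G$ consists of causal graphs $G_1,\dots,G_m$ on $V$ and an equivalence relation $\sim_v$ on the experiments for each $v\in V$. With $W_{jk}=\{v:j\sim_v k\}$, we require:

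- **(S1)** If $v\in W_{jk}$, then $\mathrm{pa}_j(v)=\mathrm{pa}_k(v)$ and $H_j(\{v\})\subseteq W_{jk}$.
- **(S2)** If $u\leftrightarrow v$ in $G_j$ and $H_j(\{u,v\})\subseteq W_{jk}$, then $u\leftrightarrow v$ in $G_k$.

Experiments $j$ and $k$ *share* a set $A$ if it is supported in both graphs and $H_j(A)\cup H_k(A)\subseteq W_{jk}$. The *model* $N(\mathbb G)$ consists of the tuples with $p_j\in N(G_j)$ and $\theta^j_A=\theta^k_A$ whenever $j$ and $k$ share $A$.

The *system of $G$* is obtained as follows. Let $G_j$ be $G$ without the edges that have an arrowhead in $A_j$. For $j\ne k$, let $j\sim_v k$ if $H_j(\{v\})=H_k(\{v\})$ and this set contains no target of $j$ or $k$.

**Lemma 3.**

(a) In a system, suppose $j$ and $k$ share $A$. Then $H_j(A)=H_k(A)$, this set has the same edges in both graphs, and every $A'$ with $H_j(A')\subseteq H_j(A)$ is shared. Sharing $A$ is transitive, and $\{v\}$ is shared exactly when $j\sim_v k$.

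(b) The system of $G$ is a system. In it, $j\neq k$ share $A$ exactly when $H_j(A)=H_k(A)$ and this set contains no target of either.

By Lemmas 2 and 3, the model imposes one kind of constraint between experiments. If two experiments leave a connected set $D$ untouched and both identify $Q[D]$, they must agree on it.

For example, take $a\to c\to b$ with $a\leftrightarrow c$ and $a\leftrightarrow b$. Observations do not identify $Q[\{b\}]$, but an intervention on either $a$ or $c$ does. Hence $P(b\mid c,do(a))=P(b\mid do(c))$. The next theorem shows that the model misses no equality constraint.

**Theorem 4.** Let $\mathbb G$ be the system of $G$. Then $\mathcal P(G)\subseteq N(\mathbb G)$, and the two sets coincide near $(\pi,\dots,\pi)$. Consequently, $G$ and $G'$ are equivalent if and only if their systems have the same model. If they are not equivalent, then $\mathcal P(G)\cap\mathcal P(G')$ has Lebesgue measure zero in the coordinates of at least one of the two models.

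Thus equivalent graphs have a set of data of positive measure in common, on which no test of any kind separates them.

## 4 Deciding Equivalence

### 4.1 Two Transformations

To *saturate* a graph, add $u\to v$ whenever $u\in\mathrm{pa}(H(\{v\}))$, and add $u\leftrightarrow v$ whenever $\{u,v\}$ is supported and contained in its hull. Afterwards, a pair is adjacent exactly when it is supported. This step follows the arid projection of Shpitser et al. (2018).

**Definition (Block).** A set $C$ is a *block for $b$* in a graph if
$$C\subseteq\mathrm{pa}(b)\cup\mathrm{sib}(b),\qquad \mathrm{pa}(C)\subseteq C\cup\mathrm{pa}(b),\qquad \mathrm{sib}(C)\subseteq C\cup\mathrm{sib}(b)\cup\{b\}.$$
Let $J$ be a class of $\sim_b$ in a system. Then $C$ is a *block for $(b,J)$* if it is a block for $b$ in every $G_j$ with $j\in J$, and $C\subseteq W_{jk}$ for all $j,k\in J$. A *rewiring* replaces the edges between each $c\in C$ and $b$ by $c\to b$, by $c\leftrightarrow b$, or by both, with the same choice in every $G_j$, $j\in J$.

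Unions of blocks are blocks, so there is a largest one. It is found by repeatedly discarding vertices that violate a condition. For a single graph, related moves appear in Zhang and Spirtes (2005) and Evans (2016).

**Lemma 5.** Saturating all graphs of a system, or rewiring it, gives a system with the same supported sets, shared sets and model.

### 4.2 The Criterion

> **Algorithm 1.** Reduce$(G)$
>
> 1. Form the system of $G$ and saturate each of its graphs.
> 2. While the largest block $C$ for some $(b,J)$ contains a sibling of $b$ in some $G_j$, $j\in J$: rewire all edges between $C$ and $b$ to directed edges.
> 3. Return the system.

A *v-structure* is a triple $a\to x\leftarrow b$ with $a$ and $b$ nonadjacent.

**Theorem 6.** Let $\mathbb G$ and $\mathbb G'$ be outputs of Algorithm 1 for $G$ and $G'$. Then $G$ and $G'$ are equivalent under the experiments if and only if the following hold.

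(i) The two systems have the same relations $\sim_v$.

(ii) For each $j$, the graphs $G_j$ and $G'_j$ have the same adjacencies, bidirected edges and v-structures.

(iii) If $a\to x$ in $G_j$ and $x\to a$ in $G'_j$, then $\mathrm{sib}_j(a)=\mathrm{sib}_j(x)$, and $j$ has the same class under $\sim_a$ and $\sim_x$.

In that case, rewirings turn $\mathbb G$ into $\mathbb G'$. Equivalence does not depend on the state spaces, and it is decidable in time polynomial in $|V|$ and $m$.

The difficult direction is necessity. The tangent space of the model at $\pi$ determines the supported and shared sets. Its second-order terms reveal whether certain hulls contain one another. We show that this information fixes every bidirected edge that survives Algorithm 1.

As an example, let $G$ be $a\to c\to b$ with $a\leftrightarrow b$, and let $G'$ also contain $a\to b$. Under observation alone, both reduce to complete DAGs, so they are equivalent. Now add an imperfect intervention on $a$. The hull of $\{b\}$ contains $a$ only in $G'$, so (i) fails. Indeed, only $G$ forces $\sum_a p_j(a)\,p_j(b\mid a,c)$ to be the same in both experiments.

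One consequence is that an intervention chosen from a conjectured graph can be certified by one further experiment.

**Corollary 7.** Suppose $s\notin A$ and $Q[\{s\}]$ is identifiable from $Q[V\setminus A]$ in $G$. Let the experiments include $(A,\emptyset)$ and $(A,V\setminus(A\cup\{s\}))$. Then in every graph equivalent to $G$, the vertex $s$ has the same parents and $Q[\{s\}]$ is the same function of the data.

## 5 Minimum-cost Intervention without the Graph

Suppose we know only the class $[G]$ of graphs equivalent to $G$ under passive observation. Each variable has a nonnegative cost, and costs add. We want the cheapest perfect interventions outside $S$ that identify $Q[S]$, whichever member of $[G]$ is correct.

By Akbari et al. (2022), a sufficient collection can be replaced by its union at no extra cost. We therefore look for one set $A\subseteq V\setminus S$. Let $G^*$ be the output of Algorithm 1, and let
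$$U(S)=\{a\notin S:\ \text{some member of }[G]\text{ contains both }a\to s\text{ and }a\leftrightarrow s\text{ for some }s\in S\}.$$

**Theorem 8.**

(a) $Q[S]$ is identifiable from $Q[V\setminus A]$ in every member of $[G]$ if and only if it is so in $G^*$ and $U(S)\subseteq A$.

(b) In that case, one formula, computed from $G^*$, is valid in every member.

(c) $U(S)$ can be computed in polynomial time.

An optimal design thus consists of $U(S)$ and a minimum-cost intervention for the single graph $G^*$ with $U(S)$ deleted. The algorithms of Akbari et al. (2022) and Elahi et al. (2024) apply unchanged.

No single vertex has a hedge in $G^*$ (Claim 1 in the appendix). For $S=\{s\}$, the set $U(S)$ is therefore optimal for all costs. With a known graph, the same problem is NP-hard (Akbari et al., 2022).

## 6 Concluding Remarks

We characterized which hidden-variable graphs impose the same equality constraints on a collection of experiments, and used the characterization to design interventions without a known graph. The results assume finite state spaces, positive distributions and known targets. Inequality constraints can still separate equivalent graphs on some data, and we do not characterize when $\mathcal P(G)=\mathcal P(G')$. Theorem 8 concerns non-adaptive designs for queries of the form $Q[S]$. Optimal adaptive design remains open.

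## Appendix A: Proofs

The proofs follow the order of the statements. We write $C\cup x$ for $C\cup\{x\}$, and similarly for differences.

### A.1 Proof of Lemma 1

(a) Let $S$ support $A$. The last vertex of $S\cup\mathrm{pa}(S)$ is a root of $S$. It therefore belongs to $A$ and is last there.

(b) By (a), the union of the supports is connected, so it supports $A$. If $S$ is connected with roots in $H(A)$, then $S\cup H(A)$ supports $A$. Hence $H(A)$ is reachable.

Now let $T$ be a reachable support. The roots of $H(A)\supseteq T$ lie in $A\subseteq T\cup\mathrm{pa}(T)$ but not in $\mathrm{pa}(T)$. They lie in $T$, so $H(A)=T$.

(c) A connected set with roots in a subset of $T$ lies in $T$. It therefore lies in one c-component of $T$, and it contains a root $r$ of $T$ only if $r$ is one of its own roots. All assertions follow.

(d) Since $r\notin\mathrm{pa}(H(A))$, this follows from the definition of a support.

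(e) Start from $T=V$. Repeatedly pass to the c-component of the last vertex of $A$, and delete roots outside $A$. Every support of $A$ stays inside $T$. At the end, $T$ is connected with roots in $A$, and it remains to test whether $A\subseteq T\cup\mathrm{pa}(T)$. ∎

### A.2 Proof of Lemma 2

We use induction on $|T|$. If $T$ is disconnected, (N2) defines $f_T$. Properties (N1) and (N3) follow, since a root of $T$ occurs in only one factor.

Let $T$ be connected. Property (N1) prescribes $[f_T]_A=0$ for $A\not\subseteq T\cup\mathrm{pa}(T)$. Property (N3) prescribes
$$[f_T]_A=[f_{T\setminus r}]_A\qquad(r\in\mathrm{root}(T)\setminus A).$$
These prescriptions agree: two such roots $r,r'$ both give $[f_{T\setminus\{r,r'\}}]_A$, and the right side vanishes if $A\not\subseteq T\cup\mathrm{pa}(T)$. The remaining sets $A$ are those that $T$ supports, that is, those with $H(A)=T$. For them, $[f_T]_A=\theta_A$. Formula (1) follows by the same induction and Lemma 1(d).

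Suppose $q_T>0$. Order $T$ topologically as $t_1,t_2,\dots$, and let $T_i=\{t_1,\dots,t_i\}$. By (N3), each $q_{T_i}$ is a margin of $q_T$. By (N2), each c-component $D$ satisfies
$$q_D=\prod_{t_i\in D}q_{T_i}/q_{T_{i-1}}.$$
By Lemma 1(e), every kernel is therefore obtained from $p$ by sums, products and ratios of positive quantities. ∎

### A.3 Proof of Lemma 3

(a) Suppose $D=H_j(A)\subseteq W_{jk}$. Since $D$ is reachable, it contains the hull of each of its bidirected edges. By (S1) and (S2), all edges of $D$ in $G_j$ are present in $G_k$, so $D\subseteq H_k(A)$.

If $A$ is shared, symmetry gives equal hulls with equal edges, and Lemma 1(c) gives the assertion about $A'$. Transitivity follows from that of the relations $\sim_v$. The assertion about $\{v\}$ is (S1).

(b) Suppose $D$ contains no target of $j$ or $k$ and is reachable in both graphs. It has the same edges in both, so by Lemma 1(c) each of its vertices has the same hull in both. Hence $D\subseteq W_{jk}$. Conversely, for $j\ne k$ the set $W_{jk}$ contains no targets, so it has the same edges in both graphs. These two facts give (S1), (S2) and the description of sharing. ∎

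### A.4 Proof of Theorem 4

By Lemma 2, the model of any system is the image of an open subset of a linear space under a polynomial map with a rational inverse. This has two consequences.

- **(P1)** Among positive tuples, the model is defined by polynomial equations.
- **(P2)** A polynomial that vanishes on a subset of positive measure in these coordinates vanishes on the whole model.

Given these, the last two assertions of the theorem follow from the first.

The inclusion $\mathcal P(G)\subseteq N(\mathbb G)$ holds because the effects $Q[T]$ are kernels in each experiment, and $Q[D]$ depends only on the mechanisms of $D$ and the exogenous distribution.

For the converse we construct SCMs. Put $G_0=G$. A *direction* $i$ consists of an index $\ell\in\{0,\dots,m\}$, a set $S$ supporting some $A$ in $G_\ell$, and a function $g=\prod_{v\in A}g_v$ from a fixed product basis of $L_A$.

For each direction, choose a bidirected spanning tree of $S$ and put a fresh exogenous uniform sign on each of its edges. For $v\in S$, let $h_{i,v}$ be the product of the signs on the tree edges at $v$, times $g_v$ if $v\in A$ and times $\chi_v$ otherwise. Then make two adjustments.

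- For each $v\in S\setminus A$, multiply $h_{i,w}$ by $1/\chi_v$ for one child $w\in S$ of $v$ in $G_\ell$.
- For each $v\in A\setminus S$, multiply $h_{i,w}$ by $g_v$ for one such child.

Now $h_{i,v}$ has mean zero in $x_v$, and $\prod_{v\in S}h_{i,v}=g$. Averaging over the signs annihilates the product over any nonempty proper subset of $S$.

Given small numbers $t_i$, write $t_i=\prod_{v\in S}\varepsilon_{i,v}$ with small factors. In experiment $j$, draw $v$ with probabilities
$$\pi_v\Big(1+\sum_i\varepsilon_{i,v}h_{i,v}\Big).$$
The sum runs over the directions with $v\in S$, restricted to those with $\ell=j$ if $v$ is a target of $j$. This is a legitimate SCM with legitimate interventions. In particular, a vertex of $A_j$ has no parents or siblings in $G_j$, so only its assignment probabilities change.

Call a direction *active* in $j$ if $\ell=j$ or $S$ contains no target of $j$. Averaging over the signs shows that $p_j/\pi$ is the sum, over families of active directions with disjoint sets $S$, of the products of their terms $t_ig$. Thus $(p_j/\pi)_j$ is a polynomial in $t$. Its derivative in $t_i$ at zero equals $g$ in the experiments where $i$ is active, and zero in the others.

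By (1) and the submersion theorem, it suffices to show that these derivatives span $g\mathbf 1_K$ for every class $K$ of experiments sharing $A$. Let $j\in K$ and $S=H_j(A)$. We use downward induction on $|S|$.

If $S$ contains a target of $j$, then $K=\{j\}$, and we subtract the directions with $\ell=j$ and $\ell=0$. Otherwise, by Lemma 3(b), the direction with $\ell=0$ is active exactly on $K$ and on a union of classes in which $A$ has a strictly larger hull. The induction hypothesis removes those classes. ∎

### A.5 Proof of Lemma 5

**A comparison principle.** Suppose two systems have the same relations, supported sets and shared sets, and $G_j\subseteq G_j^+$ for all $j$. We show that their models are equal.

A set reachable in $G_j^+$ is reachable in $G_j$. The kernels of $G_j$, restricted to these sets, satisfy (N1)–(N3) for $G_j^+$, so they are its kernels.

Let $D$ be the hull of a set shared by $j$ and $k$ in $\mathbb G^+$. By the proof of Lemma 3(a), $D$ has the same c-components in $G_j$ and $G_k$, and they are shared in $\mathbb G$. Hence $q^j_D=q^k_D$, which gives $N(\mathbb G)\subseteq N(\mathbb G^+)$.

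The two models have the same dimension, so the first is open in the second by invariance of domain. Equality follows from (P1) and (P2).

**Saturation.** Add one edge, and let $S_0$ be the hull that justifies it. A new directed edge follows an existing directed path, so no cycle arises. Let $S$ support $A$ in the new graph. If the added edge is an edge of $S$, then $S\cup S_0$ supports $A$ in the old graph. Otherwise $S$ does. Hence supported sets and hulls never change.

Condition (S1) persists because a shared hull has the same parents in both graphs. For (S2), suppose $\{u,v\}\subseteq H_j(\{u,v\})\subseteq W_{jk}$. This hull lies in $H_k(\{u,v\})$, so $u\leftrightarrow v$ is added to $G_k$ as well. The comparison principle now applies.

**Rewiring.** A block $C$ contains no descendant of $b$. Otherwise, the vertex before the first entry into $C$ on a directed path from $b$ would be a parent of $b$. So rewiring preserves acyclicity, and $C$ remains a block.

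Let $K$ be any rewiring of $G_j$, $j\in J$, including $G_j$ itself. Let $K^+$ be the one with both edges for every $c\in C$. A set not containing $b$ has the same edges in both. Moreover:

> **(†)** If $b\in S$ and $S$ is connected in $K^+$, then $S\setminus C$ is connected in $K$, and its roots in $K$ are roots of $S$ in $K^+$.

Indeed, outside $C\cup b$, every sibling of $C$ is a sibling of $b$ and every parent of $C$ is a parent of $b$.

If such an $S$ supports $A$ in $K^+$, then $(S\setminus C)\cup(A\cap C\cap\mathrm{sib}_K(b))$ supports $A$ in $K$. Thus the supported sets agree. A hull can change only if it contains $b$, and only by vertices of $C$.

Since $b\in W_{jk}$ implies $C\subseteq W_{jk}$, the truth of $H_j(A)\subseteq W_{jk}$ never changes. All modified edges have an arrowhead at $b$ and are the same throughout $J$. So (S1), (S2) and the shared sets are preserved. Finally, compare both the old and the new system with the one that has both edges. ∎

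### A.6 Proof of Theorem 6

Each iteration of Algorithm 1 deletes a bidirected edge and creates none, so there are at most $m|V|^2$ iterations. With Lemma 1(e), this gives the running time. By Theorem 4 and Lemma 5, it remains to show that $N(\mathbb G)=N(\mathbb G')$ is equivalent to (i)–(iii).

Call a system *reduced* if every supported pair is adjacent and no block for any $(b,J)$ contains a sibling of $b$ in any $G_j$, $j\in J$. The outputs of Algorithm 1 are reduced.

#### The structure of one reduced system

**Claim 1.** $H_j(\{b\})=\{b\}$ for all $j$ and $b$. Consequently there are no bows, and if a connected set contains $u\ne v$ and has its roots in $\{u,v\}$, then $u\leftrightarrow v$.

*Proof.* Choose $j$ and $b$ with $F=H_j(\{b\})$ as large as possible, and let $J$ be the class of $j$ under $\sim_b$. By Lemma 3, $F$ is the hull throughout $J$ and lies in the corresponding sets $W_{jk}$. Work in any $G_k$ with $k\in J$.

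Every $z\neq b$ in $\mathrm{pa}(F)\cup\mathrm{sib}(F)$ is adjacent to $b$, since $F$ or $F\cup z$ supports $\{z,b\}$.

- A vertex $z\in\mathrm{pa}(F)$ is an ancestor of $b$, so it is not a child of $b$. If $z\notin F$, it is not a sibling either, since $F\cup z$ would support $\{b\}$.
- Let $z\in\mathrm{sib}(F)\setminus F$. A directed edge between $z$ and $b$ would make $F\cup z$ support a singleton, contradicting the choice of $F$.

Hence $F\setminus b$ is a block for $(b,J)$. If it were nonempty, it would contain a sibling of $b$.

For the last assertion, $u$ and $v$ are adjacent, and a directed edge between them would leave the set with one root. ∎

Fix an experiment $j$ and a *label* $k\in\{0,1,\dots,m\}$, where $0$ is a dummy that shares nothing. A nonempty set is *free* if it is supported in $G_j$ and not shared by $j$ and $k$. Otherwise it is a *gap*. A vertex $x$ *fills* a gap $C$ if $C\cup x$ is free.

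Each gap comes with its label, and sets built from it are judged with the same label. A nonadjacent pair is a gap with label $0$. Lemma 3(a) gives:

> **(M)** If $A$ is free and a set containing $H(A)$ supports $A'$, then $A'$ is free.

In particular, if $x$ fills $C$, then $x$ is a root of $H(C\cup x)$. Otherwise that hull would support $C$.

**Claim 2.** Let $C$ be a gap and $y_0\to\dots\to y_r\in C$, with $r\ge1$. If $y_0,\dots,y_{r-1}$ all fill $C$, then $y_0$ is not a sibling of $y_r$.

*Proof.* For $i<r$, the hull $H(C\cup y_i)$ contains $y_i$. By Lemma 1(a), it also contains the last vertex of $C$. If $y_0\leftrightarrow y_r$, the union of these hulls with $y_r$ is connected and contains the whole path. It therefore supports $C$, contradicting (M). ∎

Say that $(x,u)$ is *anchored* in experiment $l$ if $G_l$ contains a path $u=w_0\to\dots\to w_r$ of siblings of $x$, with $r\ge0$, and $x$ fills a gap of experiment $l$ that contains $w_r$.

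**Claim 3.** Let $x\leftrightarrow u$ in $G_j$, with $x$ not a descendant of $u$. Then $(x,u)$ is anchored in some experiment $l$, possibly $j$, that shares $\{x,u\}$ with $j$.

*Proof.* Suppose not, and let $J$ be the class of $j$ under $\sim_u$. Every $k\in J$ shares $\{x,u\}$ with $j$, since otherwise $x$ fills the gap $\{u\}$ with label $k$. So $(x,u)$ is anchored nowhere in $J$.

We first show that $x$ is not a descendant of $u$ anywhere in $J$. Let $F_0=H_j(\{x,u\})$. By Claim 1, $u$ is a root of $F_0$. Let $z\in\mathrm{pa}_j(F_0)\setminus F_0$. It is adjacent to $u$, or else $x$ fills $\{z,u\}$. It is not a child of $u$, being an ancestor of $x$ or $u$. It is not a sibling, by maximality of the hull. Hence $z\to u$.

The edges of $F_0$ are the same throughout $J$. So in any of these graphs, the last vertex outside $F_0\setminus u$ on a directed path from $u$ to $x$ would be a parent of $u$. This is impossible.

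Now consider the pairs $(l,w)$ such that $l\in J$ and $G_l$ has a directed path of siblings of $x$ from $u$ to $w$. Choose one with $F=H_l(\{x,w\})$ as large as possible. This hull contains the path.

Let $k\sim_w l$. Then $k$ and $l$ share $\{x,w\}$, or else $x$ fills the gap $\{w\}$ with label $k$. Hence $F\subseteq W_{lk}$, so $k\in J$, and $F$ and the path are the same in $G_k$. In $G_k$, every $z\ne w$ in $\mathrm{pa}(F)\cup\mathrm{sib}(F)$ is adjacent to $w$, since otherwise $x$ fills $\{z,w\}$. We determine these edges.

- No vertex of $F\cup\mathrm{pa}(F)$ is a child of $w$, since $x$ is not a descendant of $w$.
- A vertex of $\mathrm{pa}(F)\setminus F$ is not a sibling of $w$, and a vertex of $\mathrm{sib}(F)\setminus F$ is not a parent of $w$. Either would enlarge the hull.
- A vertex $z\in\mathrm{sib}(F)\setminus F$ is not a child of $w$. Otherwise $F\cup z$ has its roots in $\{x,z\}$. Then $x\leftrightarrow z$ by Claim 1, and $(k,z)$ contradicts the choice of $F$.

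So $F\setminus w$ is a block for $w$ and the class of $l$ under $\sim_w$. It contains the sibling $x$, a contradiction. ∎

#### Second-order information

**Claim 4.** In a single graph, let $C\ne\emptyset$, and let $B$ and $E=B\cup C$ be supported. Suppose $H(E)$ does not support $C$. Consider smooth coordinates
$$\theta=\alpha\chi_E+\beta\chi_B+\alpha\beta\eta\pmod{\alpha^2,\beta^2}.$$
Then the coefficient of $\alpha\beta$ in $[f_V]_C$ is
$$\eta_C+\delta\,[\chi_E\chi_B]_C,\qquad \delta=\mathbf 1[H(B)\not\subseteq H(E)],$$
where $\eta_C=0$ if $C$ is unsupported. For coordinates that vanish at the origin and have no linear term in $\alpha$, the coefficient is $\eta_C$ for every nonempty $C$.

*Proof.* By (1), the coefficients of $\alpha$ and $\beta$ in $f_T$ are
$$a_T=\chi_E\mathbf 1[H(E)\subseteq T],\qquad b_T=\chi_B\mathbf 1[H(B)\subseteq T].$$
Let $c_T$ be the coefficient of $\alpha\beta$ in $[f_T]_C$. We prove by induction on reachable $T$ that
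$$c_T=\eta_C\mathbf 1[H(C)\subseteq T]+\delta[a_Tb_T]_C,\tag{2}$$
omitting the first term if $C$ is unsupported. The case $T=\emptyset$ is trivial.

*$T$ has several c-components $T_i$.* By (N2),
$$c_T=\sum_i c_{T_i}+\sum_{i\ne i'}[a_{T_i}b_{T_{i'}}]_C.$$
If $\delta=0$, the cross terms vanish. If $\delta=1$, they combine with the diagonal terms to give (2).

*$T$ is connected and has a root $r\notin C$.* Then $c_T=c_{T\setminus r}$. By Lemma 1(d), deleting $r$ does not change the first term of (2), and it does not change the second if $r\notin E$.

If $r\in E$, then $r\in B$. When $a_Tb_T\neq0$, both hulls then contain $r$, so their union supports $E$ and $\delta=0$. Thus the second term vanishes for both $T$ and $T\setminus r$.

*$T$ is connected with all roots in $C$.* If $C\not\subseteq T\cup\mathrm{pa}(T)$, both sides vanish. Otherwise $T=H(C)$ and $c_T=\eta_C$. Here $a_T=0$, since $H(E)\subseteq T$ would make $T$ support $E$, giving $H(E)=H(C)$.

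The last assertion follows from the same induction with $a_T=0$. ∎

Since $\chi_v^2$ is nonconstant with positive mean, $[\chi_E\chi_B]_C\neq0$.

#### Necessity

Assume that $\mathbb G$ and $\mathbb G'$ are reduced and have the same model. By (1), the tangent space at $(\pi,\dots,\pi)$ determines the supported and shared sets. So the systems have the same relations $\sim_v$, which is (i). They also have the same adjacencies, gaps and fillers.

Every claim below also holds with the systems exchanged. Unless stated otherwise, we work in one experiment $j$.

**Claim 5.** Let $x$ fill a gap $C$, and let $B$ be supported with $x\in B\cap H_j(B)$. If $y\in B$ and $B\setminus y\subseteq\mathrm{pa}'_j(y)$, then $y$ fills $C$.

*Proof.* The set $H_j(B)\cup H_j(C\cup x)$ supports $E=B\cup C$. So $H_j(B)\subseteq H_j(E)$, and $E$ is free by (M). Again by (M), neither $H_j(E)$ nor $H'_j(E)$ supports $C$.

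Define a surface in the common model through the coordinates of $\mathbb G'$. Add $\alpha\chi_E$ in each experiment that shares $E$ with $j$, add $\beta\chi_B$ in each that shares $B$ with $j$, and leave everything else zero. By (1), its coordinates in $\mathbb G$ have the same linear terms. Let $\eta$ be their coefficient of $\alpha\beta$.

We have $\eta^j_C=0$. This is immediate if $C$ is unsupported. Otherwise $C$ is shared with its label $k$, whereas $E$ is not. Experiment $k$ then has no linear term in $\alpha$. Applying the last part of Claim 4 in $G_k$ and $G'_k$ gives $\eta^k_C=0$, and $\eta^j_C=\eta^k_C$.

Claim 4 in $G_j$ now shows that the coefficient of $\alpha\beta$ in $[p_j/\pi]_C$ is zero. Claim 4 in $G'_j$ therefore forces $H'_j(B)\subseteq H'_j(E)$.

Since $\{y\}$ supports $B$ in $G'_j$, we get $y\in H'_j(E)$. No other vertex of $B$ is a root of this hull. It thus supports $C\cup y$, which is free by (M). ∎

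A member of $C$ cannot fill $C$. Taking $B=\{x,b\}$ gives the first of the following two facts. The second is the case of the gap $\{a,b\}$ with label $0$.

> **(B)** If $x$ fills $C$ and $b\in C$, then $x\to b$ is in $G_j$ if and only if it is in $G'_j$.
>
> **(U)** If $a$ and $b$ are nonadjacent and both have an edge with an arrowhead at $x$ in $G_j$, the same holds in $G'_j$.

**Claim 6.** Let $x$ fill a gap $C$, and let $w_0\to\dots\to w_r\in C$ in $G_j$. Suppose $w_1,\dots,w_r$ are siblings of $x$, and $w_0$ is a parent or sibling of $x$. Then $x\to w_0$ is not in $G'_j$.

*Proof.* Take a counterexample with $r$ minimal. By Claim 5 with $B=\{x,w_0\}$, the vertex $w_0$ fills $C$. In particular $r\ge1$.

For $0<i<r$, the set $H_j(C\cup x)\cup w_i$ supports $C\cup\{w_i,x\}$, which is therefore free. By minimality, $C\cup w_i$ is not a gap, so $w_i$ fills $C$.

By (U), $w_0$ and $w_r$ are adjacent. By Claim 2, they are not siblings. So $w_0\to w_r$, and minimality gives $r=1$.

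By (B), $G'_j$ contains $w_0\to w_1$ and does not contain $x\to w_1$. It contains $x\to w_0$, so acyclicity forces $x\leftrightarrow w_1$. This contradicts Claim 2 in $G'_j$. ∎

The parents of $u$ are constant on each class of $\sim_u$. Claims 3 and 6 therefore give:

> **(T)** If $x\leftrightarrow u$ in $G_j$ and $x$ is not a descendant of $u$, then $x\to u$ is not in $G'_j$.

**Claim 7.** If $x\to a\to u$ and $x\leftrightarrow u$ in $G_j$, then $G'_j$ contains $x\to a$ and does not contain $u\to a$.

*Proof.* Let $l$ be given by Claim 3.

*Case $a\in W_{jl}$.* The triangle is also in $G_l$, and the conclusion concerns only the parents of $a$. So we may take $l=j$.

Choose an anchoring path $u=w_0\to\dots\to w_r\in C$ with $r$ minimal. As in Claim 6, every $w_i$ with $i<r$ fills $C$. Claim 2, applied to $x\to a\to w_0\to\dots\to w_r$, shows that $C^+=C\cup a$ is a gap.

The set $H_j(C\cup x)\cup\{w_0,\dots,w_r\}$ supports $C^+\cup x$, so $x$ fills $C^+$. By (B), $x\to a$ is in $G'_j$. If $u\to a$ were there too, Claim 5 with $B=\{x,u,a\}$ would show that $a$ fills $C^+$. This is impossible.

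*Case $a\notin W_{jl}$.* The hulls of $\{a,u\}$ and $\{x,a,u\}$ in $G_j$ lie in $H_j(\{x,u\})$. So both sets are shared by $j$ and $l$, and no support of either in $G'_j$ contains $a$. For the first set, this forces $a\to u$ in $G'_j$.

The set $\{x,a\}$ is not shared, since its hull in $G_j$ is $\{a\}$. But $\{x\}$ is shared. This excludes $a\to x$ from $G'_j$.

Suppose $a\leftrightarrow x$ in $G'_j$. By (T), that graph contains $u\to x$ or $u\leftrightarrow x$. Then $\{x,a\}$ or $\{x,a,u\}$, respectively, supports $\{x,a,u\}$, a contradiction. So $x\to a$ is in $G'_j$. ∎

**Claim 8.** $G_j$ and $G'_j$ have the same bidirected edges.

*Proof.* Suppose $x\leftrightarrow u$ in $G_j$ and $u\to x$ in $G'_j$. By (T), $G_j$ has a directed path from $x$ to $u$. Let $q$ be its last vertex that is not a sibling of $x$. There are no bows, so $q\ne x$. The path ends with
$$q\to y_1\to\dots\to y_t=u,$$
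and $S=\{x,y_1,\dots,y_t\}$ supports $\{q,x,u\}$.

If $q$ and $x$ are nonadjacent, then $u$ fills $\{q,x\}$, contradicting (B). Hence $x\to q$ in $G_j$. By Claim 7 for $x\to q\to y_1$, this edge is also in $G'_j$.

So $G'_j$ contains $u\to x\to q$. A support of $\{q,x,u\}$ there contains $q$, by Lemma 1(a), and thus also supports $\{q,u\}$. Hence $q$ and $u$ are adjacent.

They are not siblings in $G_j$, since $S\cup q$ would then support $\{u\}$. So $x\to q\to u$ in $G_j$. Claim 7 and acyclicity give $u\leftrightarrow q$ in $G'_j$. Finally, Claim 7 for $u\to x\to q$ in $G'_j$ puts $u\to x$ in $G_j$, a contradiction. ∎

Claim 8 and (U) give (ii).

For (iii), let $a\to x$ in $G_j$ and $x\to a$ in $G'_j$. The hull of $\{a,x\}$ is $\{x\}$ in one graph and $\{a\}$ in the other. So $j\sim_x k$ and $j\sim_a k$ are both equivalent to sharing $\{a,x\}$.

By symmetry, it remains to exclude a vertex $u\in\mathrm{sib}_j(x)\setminus\mathrm{sib}_j(a)$. By (U), a directed edge joins $u$ and $a$. Claim 7 excludes $u\to a$ from $G_j$, and it excludes $a\to u$ from $G'_j$. So $a$ is a parent of both $x$ and $u$ in $G_j$, and a child of both in $G'_j$.

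This situation is symmetric in $x$ and $u$, so assume that $x$ is not a descendant of $u$ in $G_j$. Take $l$ from Claim 3. In $G_l$, the vertex $a$ is again a parent of both. Prefix $a$ to the anchoring path. Claim 6 excludes $x\to a$ from $G'_l$, so $a\to x$ is in $G'_l$ by Claim 8. By (S1) it is also in $G'_j$, a contradiction.

#### Sufficiency

We use the following result of Chickering (1995). Suppose two distinct DAGs have the same adjacencies and v-structures. Then some edge $a\to x$ of the first is reversed in the second and satisfies $\mathrm{pa}(x)=\mathrm{pa}(a)\cup a$. Reversing any edge with this parent property preserves acyclicity and v-structures.

Assume (i)–(iii) and $G_j\ne G'_j$. Their directed parts have the same v-structures as DAGs. Indeed, in a triple $a\to x\leftarrow b$ with $a\leftrightarrow b$, neither edge can be reversed, by (iii) and the absence of bows.

Take the edge $a\to x$ given by Chickering's result, and let $J$ be the common class of $j$ under $\sim_a$ and $\sim_x$. By (S1), for every $k\in J$ this edge has the same parent property in $G_k$ and is reversed in $G'_k$. So $\mathrm{sib}_k(a)=\mathrm{sib}_k(x)$.

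Thus $\{a\}$ is a block for $(x,J)$, and we rewire to $a\leftrightarrow x$. Then $\{x\}$ is a block for $(a,J)$, and we rewire to $x\to a$. Conditions (i)–(iii) still hold, there are no bows, and fewer edges differ. Induction and Lemma 5 complete the proof. ∎

### A.7 Proof of Corollary 7

Let $j$ and $k$ be the two experiments. Then $W_{jk}=\{s\}$ in the system of $G$. By Theorem 6, saturations and rewirings link this system to that of any equivalent graph, and the relations never change.

Throughout this chain, $H_j(\{s\})=\{s\}$ by (S1), and every block for $s$ and the class of $j$ is empty. So $\mathrm{pa}_j(s)$ never changes. By the comparison principle, neither does the kernel $q^j_{\{s\}}$ as a function of the data. At both ends of the chain, this kernel is $Q[\{s\}]$. ∎

### A.8 Proof of Theorem 8

Here $m=1$, so a system is a graph. Every member of $[G]$ is a subgraph of its saturation. By Theorem 6, rewirings link that saturation to $G^*$.

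**(a)** The conditions are necessary, because $G^*\in[G]$ and a bow from $a\notin S\cup A$ into $S$ creates a hedge.

For sufficiency, identifiability passes to edge subgraphs. So it is enough to show that it passes from a member $K$ to the rewiring $K^+$ that has both edges between a block $C$ and $b$.

Delete $A$ from both graphs and from $C$. We may assume $b\notin A$, and then $C$ remains a block. Since $K^+$ came from a member of $[G]$ and $U(S)\subseteq A$, we have $C\subseteq S$ whenever $b\in S$.

Suppose $F$ is a hedge in $K^+$ for a c-component $D$ of $S$. For a set $X$, put $X^\circ=X\setminus C$ if $b\in X$, and $X^\circ=X$ otherwise. By (†), $F^\circ$ and $D^\circ$ are connected in $K$, and the roots of $F^\circ$ lie in $D^\circ$.

Also $F^\circ\not\subseteq S$: we have $F\not\subseteq S$, and if a vertex outside $S$ is removed, then $b\in F^\circ\setminus S$. The union of $F^\circ$ with the c-component of $S$ containing $D^\circ$ is therefore a hedge in $K$. This is a contradiction.

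**(b)** Fix the values assigned to $A$, and delete $A$ from all graphs along the chain of rewirings. The induced graphs are still linked by rewirings, so they have the same model. By (a), the c-components $D$ of $S$ are reachable in each of them.

By (N2) and the comparison principle, $\prod_Dq_D$ is the same function on this model for all of them. It equals $Q[S]$ in any positive SCM compatible with a graph of the chain, and hence with any member of $[G]$.

**(c)** It suffices to treat $S=\{s\}$. We first show that $a\in U(\{s\})$ if and only if $a$ lies in a block for $s$ in some reduced member. A rewiring proves the "if" direction.

Conversely, saturate a member with a bow from $a$ to $s$. Then $H(\{s\})\setminus s$ is a block for $s$ that contains $a$. Run Algorithm 1, giving priority to rewirings at $s$. We check that the largest block $C$ for $s$ remains a block after each step.

This is clear for a step at $s$. Consider a step at $b\ne s$ with largest block $C'$. By the priority rule, $C\subseteq\mathrm{pa}(s)$. There are three cases.

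- If $b\in C$, then $s\notin C'$, and $C\cup C'$ is a block for $s$ by the definition. So $C'\subseteq C$, and only edges inside $C$ change.
- If $b\notin C$ and $s\in C'$, then $C\cup C'$ is a block for $b$, so $C\subseteq C'$. Afterwards $b$ is a sibling of no vertex of $C\cup s$, and their parents are unchanged.
- Otherwise, the edges at $s$ and the parents of $C$ are unchanged, and $C$ can only lose siblings.

This proves the equivalence.

By Theorem 6, every reduced member is a reorientation of the directed edges of $G^*$ that satisfies (ii) and (iii). By the sufficiency proof, every acyclic reorientation of this kind is a member.

To describe these reorientations, take the directed part of $G^*$. For each $u$, add a new vertex $\hat u$ with edges into $\mathrm{sib}(u)$. The reorientations correspond exactly to the DAGs with the same adjacencies and v-structures as this one in which the new edges keep their direction.

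If $a$ is a sibling of $s$ in $G^*$, then $a\notin U(\{s\})$. Otherwise, let $C$ be the c-component of $a$ in $V\setminus(\mathrm{sib}(s)\cup s)$. Every block for $s$ that contains $a$ contains $C$. Hence $a\in U(\{s\})$ exactly when some such reorientation has $C\cup\mathrm{pa}(C)\subseteq\mathrm{pa}(s)$. By acyclicity, this amounts to two requirements:

- $c\to s$ for every $c\in C$;
- $c\to y$ whenever a directed edge joins $c\in C$ to $y\ne s$ and no directed edge joins $y$ and $s$.

Given a DAG and a list of required orientations, one can decide in polynomial time whether some DAG with the same adjacencies and v-structures has them (Meek, 1995). ∎
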